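# Sharp Error Estimates for the Huber Regularization of Herschel–Bulkley Pipe Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error caused by Huber smoothing, with parameter $\gamma$, in planar variational inequalities of the second kind that combine the $p$-Laplacian with the $L^1$-norm of the gradient. The classical estimate is of order $\gamma^{-1/2}$ in the natural distance of the $p$-Laplacian. For every $1<p<\infty$, every convex or smooth domain and every load of bounded variation, we prove the order $\gamma^{-1+1/(2p)}$. For a Bingham fluid this is $\gamma^{-3/4}$ in $H_0^1$. The exponent is attained in every convex domain other than a disc, with a constant load and a whole interval of yield stresses. We also prove the order $\gamma^{-1}\log\gamma$ in the maximum norm, which is optimal up to the logarithm, and a convergence rate for the multipliers. Nothing is assumed about the free boundary.

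## 1 Introduction

Variational inequalities of the second kind describe materials that remain rigid until the stress reaches a threshold. A standard example is the steady flow of a Herschel–Bulkley fluid with flow index $p$ along a pipe. The case $p=2$ is the Bingham problem of Mosolov and Miasnikov [15]. Since the energy is not differentiable, most computations replace it by a smooth one. Huber regularization, which corresponds to the bi-viscosity model of rheology [16], modifies the constitutive law only at shear rates below $g/\gamma$, where $g$ is the yield stress. It underlies the path-following methods of [5] and the preconditioned descent algorithms of González-Andrade [13].

The usual error analysis, which goes back to [12], uses only that the energy changes by $O(\gamma^{-1})$. For $p=2$ it gives the order $\gamma^{-1/2}$ in $H_0^1$, and this square root is still the bound in recent work on regularized Bingham flow [3, 10]. In [13], the same reasoning gives $\gamma^{-1/p}$ in $W_0^{1,p}$ for $p\ge2$. That order is also printed there for $p<2$, but the Hölder inequality in the proof carries a power $p/2$ and yields $\gamma^{-1/2}$. Frigaard and Nouar [9] compare several regularizations on particular flows and point out that convergence of the velocity does not imply convergence of the stress. We know of no general estimate that improves on the square root, and of no rate for the stress in the rigid zones.

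These arguments do not use the locality of the Huber function, which is the reason given in [13] for choosing it. They also fail to explain the continuation experiment of [13] with $p=100$. It stabilizes at $\gamma=10^3$, where $\gamma^{-1/p}\approx0.93$. We therefore ask whether locality improves the order of convergence, and by how much.

Let $\overline u$ and $u_\gamma$ be the exact and regularized velocities, and let $F(\xi):=|\xi|^{(p-2)/2}\xi$. For loads of bounded variation we prove
$$
\|F(\nabla u_\gamma)-F(\nabla\overline u)\|_{L^2}\le C\gamma^{-1+\frac1{2p}},\qquad \|u_\gamma-\overline u\|_{L^\infty}\le C\gamma^{-1}\log\gamma .
$$
The first quantity is the natural distance of the $p$-Laplacian [1, 7]. Its exponent is optimal, and the second estimate is optimal up to the logarithm. Both estimates are false for the Bercovier–Engelman regularization [2]. We also show that the regularized multipliers converge in $L^2$, with order $\gamma^{-(p-1)/(2p)}$, to the multiplier of least norm.

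The region in which the law is modified may have a large area. The main observation is that the *values* taken by the velocity in that region form a set of length $O(\gamma^{-1})$. This is a quantitative Sard property in the spirit of [22], derived here from the equation rather than from bounds on higher derivatives.

The second order estimate behind it is a variant of a known computation. See [19] for the curvature term, [6] for weighted Hessian bounds, and [4, 18] for estimates up to the boundary. We need a constant that does not depend on the constitutive law. The maximum norm estimate uses level sets and the isoperimetric inequality as in [20]. The lower bound uses a $P$-function of the type introduced in [17, 21].

Section 2 states the problem and reduces it to smooth equations. Section 3 studies the region of small gradients. The error estimates are proved in Section 4 and their optimality in Section 5. Section 6 lists the questions left open.

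## 2 Problem Statement and Smooth Approximation

We write $(\cdot,\cdot)$ for the scalar product in $\mathbb R^2$, and $|z|_A^2:=(Az,z)$ for a symmetric positive semidefinite matrix $A$. The Lebesgue measure of a set $E$ is $|E|$. Integrals over curves are taken with respect to arc length.

Throughout, $\Omega\subset\mathbb R^2$ is a bounded domain that is convex or has a $C^\infty$ boundary, and
$$1<p<\infty,\qquad g>0,\qquad f\in BV(\Omega),\qquad \gamma\ge3 .$$
Both $BV(\Omega)$ and $W_0^{1,p}(\Omega)$ embed in $L^2(\Omega)$. In Sections 2–4, the positive constants $C$ and $c$ depend only on $p$, $g$, $\Omega$ and an upper bound for $\|f\|_{BV}$.

### 2.1 Solutions and Multipliers

Let $\overline u$ and $u_\gamma$ be the unique minimizers in $W_0^{1,p}(\Omega)$ of
$$
J(v):=\int_\Omega\Big(\tfrac1p|\nabla v|^p+g|\nabla v|-fv\Big),\qquad
J_\gamma(v):=\int_\Omega\Big(\tfrac1p|\nabla v|^p+\psi_\gamma(\nabla v)-fv\Big).
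$$
Here $\psi_\gamma(z)=\frac\gamma2|z|^2$ if $\gamma|z|<g$, and $\psi_\gamma(z)=g|z|-\frac{g^2}{2\gamma}$ otherwise. The optimality system for $u_\gamma$ is
$$
-\operatorname{div}\big(|\nabla u_\gamma|^{p-2}\nabla u_\gamma+\mathbf w_\gamma\big)=f,\qquad \mathbf w_\gamma=\frac{g\gamma\nabla u_\gamma}{\max(g,\gamma|\nabla u_\gamma|)}. \tag{2.1}
$$
A *multiplier* for $\overline u$ is a vector field $\mathbf w$ such that
$$
-\operatorname{div}\big(|\nabla\overline u|^{p-2}\nabla\overline u+\mathbf w\big)=f,\qquad |\mathbf w|\le g,\qquad(\mathbf w,\nabla\overline u)=g|\nabla\overline u| . \tag{2.2}
$$
Multipliers exist by Fenchel duality [13, Sec. 2.1], but in general they are not unique. They form a closed convex subset of $L^2(\Omega)^2$, whose element of least norm we call $\mathbf w^*$.

### 2.2 Smooth Constitutive Laws

**Definition 1.** A function $s:[0,\infty)\to[0,\infty)$ with $s(0)=0$ is a *smooth law* if $\mathbf S(\xi):=s(|\xi|)\xi/|\xi|$ extends to a $C^\infty$ field on $\mathbb R^2$, and $s'(t)(1+t)^{2-p}$ lies between two positive constants.

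Suppose that $\partial\Omega$ is smooth and $f\in C^\infty(\overline\Omega)$. For a smooth law, the problem
$$
-\operatorname{div}\mathbf S(\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{2.3}
$$
has a unique weak solution. It is bounded, by comparison with radial solutions. Hence it belongs to $C^{1,\alpha}(\overline\Omega)$ by [14, Th. 1], and to $C^\infty(\overline\Omega)$ by Schauder theory [11]. If $\mathbf S$ depends smoothly on a parameter, the implicit function theorem in $C^{2,\alpha}(\overline\Omega)$ shows that $u$ is continuously differentiable in that parameter. The derivative is a smooth solution of the linearized equation. We use these facts only qualitatively.

For small $\delta>0$, let $\Omega_\delta=\Omega$ if $\partial\Omega$ is smooth. Otherwise, let $\Omega_\delta$ be smooth convex domains that increase to $\Omega$ as $\delta\downarrow0$. Let $f_\delta$ be a mollification of the zero extension of $f$. The trace constants of $W^{1,1}(\Omega_\delta)$ are bounded, because in the convex case the domains lie between two fixed discs. Consequently,
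$$
\|f_\delta\|_{W^{1,1}(\Omega_\delta)}+\|f_\delta\|_{L^1(\partial\Omega_\delta)}\le C. \tag{2.4}
$$

**Lemma 2.** *Fix $\gamma$, and let $s_\delta$ be smooth laws such that*
$$\sup_{t\ge0}\ (1+t)^{1-p}\,\big|s_\delta(t)-t^{p-1}-\min(\gamma t,g)\big|\to0\quad\text{as }\delta\to0 .$$
*Then the solutions of (2.3) with data $(s_\delta,\Omega_\delta,f_\delta)$, extended by zero, converge to $u_\gamma$ in $W_0^{1,p}(\Omega)$. Moreover, $u_\gamma\to\overline u$ in $W_0^{1,p}(\Omega)$ as $\gamma\to\infty$.*

*Proof.* The energies of these problems are uniformly coercive and converge to $J_\gamma$ uniformly on bounded sets. Since $\bigcup_\delta W_0^{1,p}(\Omega_\delta)$ is dense in $W_0^{1,p}(\Omega)$, the solutions form a minimizing family for $J_\gamma$. They therefore converge weakly to $u_\gamma$. Each of the two convex terms of $J_\gamma$ is weakly lower semicontinuous and their sum converges. Thus the $L^p$-norms of the gradients converge, and the convergence is strong. The last assertion follows in the same way from $0\le J-J_\gamma\le g^2|\Omega|/(2\gamma)$. ∎

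We always take $\delta\le g/(8\gamma)$. Let $h$ be the convolution of $t\mapsto\min(t,g)$ with an even mollifier supported in $[-\delta,\delta]$. Then $h$ is concave and nondecreasing, with $h(t)=t$ for $t\le g-\delta$ and $h(t)=g$ for $t\ge g+\delta$. Our basic law is
$$
s_\gamma(t):=m(t)+h(\gamma t),\qquad m(t):=(\delta^2+t^2)^{\frac{p-2}2}\,t. \tag{2.5}
$$
It satisfies the hypothesis of Lemma 2. Both $m'(t)$ and $m(t)/t$ are comparable to $(\delta^2+t^2)^{(p-2)/2}$, with constants depending only on $p$.

Whenever we work with (2.3), we write $\Omega$ and $f$ for $\Omega_\delta$ and $f_\delta$. All constants are independent of $\delta$.

## 3 The Region of Small Gradients

Let $u$ solve (2.3) for an arbitrary smooth law, and put
$$y:=|\nabla u|,\qquad A:=D\mathbf S(\nabla u).$$
Where $y>0$, let $n:=\nabla u/y$, let $\tau$ be its rotation by a right angle, and let $k:=\operatorname{div}n=(\partial_\tau n,\tau)$ be the signed curvature of the level curves. Then
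$$
An=s'(y)\,n,\qquad A\tau=\frac{s(y)}y\,\tau,\qquad s'(y)\,\partial_ny+s(y)\,k=-f. \tag{3.1}
$$
Let $\nu$ be the outer normal of $\partial\Omega$ and $\kappa$ its curvature, which is nonnegative for convex domains. Set $\kappa_0:=\max(0,-\min\kappa)$ and
$$K:=\|\nabla f\|_{L^1(\Omega)}+\|f\|_{L^1(\partial\Omega)}+\kappa_0\|f\|_{L^1(\Omega)} .$$
This number does not depend on the law, and $K\le C$ by (2.4).

**Lemma 3.** *If $\eta$ is locally Lipschitz and nondecreasing on $[0,\infty)$, with $\eta(0)=0$, then*
$$
\int_{\{y>0\}}\Big(\eta'(y)|\nabla y|_A^2+\eta(y)s(y)k^2\Big)\le\int_\Omega\eta(y)|\nabla f|+\int_{\partial\Omega}\eta(y)\big(|f|+\kappa_0s(y)\big). \tag{3.2}
$$
*In particular, for every $t>0$,*
$$
\int_{\{y<t\}}|\nabla y|_A^2\le Kt,\qquad\int_{\{y>0\}}s(y)k^2\le K. \tag{3.3}
$$

*Proof.* By monotone convergence we may assume that $\eta$ vanishes near $0$. Differentiating (2.3) gives $-\operatorname{div}(A\nabla\partial_iu)=\partial_if$. We multiply by $\eta(y)n_i$, sum over $i$ and integrate. Since $\nabla\partial_iu=n_i\nabla y+y\nabla n_i$ and $\sum_in_i\nabla n_i=0$, we obtain
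$$
\int_\Omega\Big(\eta'(y)|\nabla y|_A^2+\eta(y)\,y\sum_i|\nabla n_i|_A^2\Big)=\int_\Omega\eta(y)(n,\nabla f)+\int_{\partial\Omega}\eta(y)(A\nabla y,\nu).
$$
By (3.1), $y\sum_i|\nabla n_i|_A^2\ge s(y)k^2$. At a boundary point with $y>0$ we have $n=\pm\nu$ and $k=(n,\nu)\kappa$. Hence
$$(A\nabla y,\nu)=(n,\nu)s'(y)\partial_ny=-(n,\nu)f-\kappa s(y),$$
and (3.2) follows.

Next, testing (2.3) with $\max(-1,\min(u/r,1))$ gives
$$\frac1r\int_{\{|u|<r\}}s(y)y\le\|f\|_{L^1}.$$
Along the inner normal at a boundary point with $y>0$, the set $\{|u|<r\}$ contains a segment of length $(1+o(1))r/y$ as $r\to0$. Fatou's lemma in normal coordinates therefore yields $\int_{\partial\Omega}s(y)\le\|f\|_{L^1}$.

Thus the right-hand side of (3.2) is at most $K$ when $\eta(y)=\min(y/t,1)$. This proves the first bound in (3.3), since $\nabla y=0$ a.e. on $\{y=0\}$. Letting $t\to0$ proves the second. ∎

The next lemma uses that the level sets are curves.

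**Lemma 4.** *Let $\rho>0$, and suppose that $s(t)\ge g\min(1,t/\rho)$ for all $t$. Then the compact set*
$$E:=\{u(x):\ x\in\overline\Omega,\ y(x)\le\rho\}\subset\mathbb R$$
*satisfies $|E|\le6\rho\,(K|\Omega|/g)^{1/2}$.*

*Proof.* By Sard's theorem, almost every $\ell\in E$ is a nonzero regular value of $u$. For such an $\ell$, the set $\{u=\ell\}$ contains a smooth closed curve $\Gamma\subset\Omega$ with $\min_\Gamma y\le\rho$.

If $\max_\Gamma y\ge2\rho$, then $\int_{\Gamma\cap\{y<2\rho\}}|\partial_\tau y|\ge\rho$. Otherwise $\Gamma\subset\{y<2\rho\}$, and $\int_\Gamma|k|\ge2\pi$. In both cases,
$$\int_{\{u=\ell\}\cap\{y<2\rho\}}\big(\rho^{-1}|\partial_\tau y|+|k|\big)\ge1 .$$
Let $Z:=\{0<y<2\rho\}$. The coarea formula, (3.1) and the Cauchy–Schwarz inequality give
$$
|E|\le\int_Zy\Big(\frac{|\partial_\tau y|}\rho+|k|\Big)\le\frac1\rho\Big(\int_Z|\nabla y|_A^2\Big)^{\frac12}\Big(\int_Z\frac{y^3}{s(y)}\Big)^{\frac12}+\Big(\int_Zs(y)k^2\Big)^{\frac12}\Big(\int_Z\frac{y^2}{s(y)}\Big)^{\frac12}.
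$$
On $Z$ we have $y/s(y)\le2\rho/g$. By (3.3), the two terms are at most $4\rho(K|\Omega|/g)^{1/2}$ and $2\rho(K|\Omega|/g)^{1/2}$, respectively. ∎

## 4 Error Estimates

We compare $u_\gamma$ with $u_{2\gamma}$ by differentiating along a path of smooth laws, and then sum over the parameters $2^j\gamma$. The natural distance and the maximum norm require different paths.

### 4.1 The Natural Distance and the Multiplier

Let $u$ solve (2.3) with the law (2.5). Put $\mathbf w:=h(\gamma y)n$, with $\mathbf w=0$ where $y=0$, and $F_\delta(\xi):=(\delta^2+|\xi|^2)^{(p-2)/4}\xi$.

**Proposition 5.** *We have*
$$\|\gamma\,\partial_\gamma F_\delta(\nabla u)\|_{L^2}^2+\gamma^{-1}\|\gamma\,\partial_\gamma\mathbf w\|_{L^2}^2\le C\gamma^{-2+\frac1p}. \tag{4.1}$$

*Proof.* Split $A=A_1+A_2$ according to the two terms of (2.5). The matrix $A_1$ is comparable to $(\delta^2+y^2)^{(p-2)/2}I$. Moreover, $0\le A_2\le\gamma I$ and $A_2\nabla u=\gamma h'(\gamma y)\nabla u$.

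Let a dot denote $-\gamma\partial_\gamma$. Since $\mathbf w$ is a function of $\gamma\nabla u$, we have
$$\dot{\mathbf w}=A_2\nabla(\dot u-u),\qquad\operatorname{div}\big(A_1\nabla\dot u+A_2\nabla(\dot u-u)\big)=0 .$$
Thus $\dot u$ minimizes over $H_0^1(\Omega)$ the functional
$$\mathcal Q(\zeta):=\int_\Omega\Big(|\nabla\zeta|_{A_1}^2+|\nabla(\zeta-u)|_{A_2}^2\Big).$$
The bounds on $A_1$ and $A_2$ show that the left-hand side of (4.1) is at most $C\mathcal Q(\dot u)$. It remains to find a good competitor. (The choice $\zeta=0$ gives the classical rate.)

Set
$$\rho:=2g\gamma^{-1},\qquad\lambda:=2g\gamma^{-1/p}\ge\rho .$$
The concavity of $h$ gives $s_\gamma(t)\ge g\min(1,t/\rho)$. Hence the set $E$ of Lemma 4 satisfies $|E|\le C\rho$. Define
$$\Theta(\ell):=\int_0^\ell\chi_E,\qquad\beta(t):=\min\big(1,(2-t/\lambda)_+\big),\qquad\zeta:=\Theta(u)\,\beta(y).$$
Then $|\Theta|\le|E|$, and $\zeta$ is Lipschitz and vanishes on $\partial\Omega$. Almost everywhere,
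$$\nabla\zeta=a\nabla u+\mathbf b,\qquad a:=\chi_E(u)\beta(y),\qquad\mathbf b:=\Theta(u)\beta'(y)\nabla y .$$
Where $y\le\rho$ we have $a=1$. Where $y>\rho$ we have $A_2\nabla u=0$, by the locality of the regularization. Therefore $(a-1)A_2\nabla u=0$ everywhere, and
$$\mathcal Q(\zeta)\le2\int_\Omega a^2m'(y)y^2+2\int_\Omega|\mathbf b|_A^2. \tag{4.2}$$

By (3.3), the last integral is at most $2K|E|^2/\lambda$. For the first, note that $m'(y)y\le C\lambda^{p-1}$ where $a\ne0$. Testing (2.3) with $\Theta(u)$ gives
$$\int_\Omega\chi_E(u)\,y\le\rho|\Omega|+\frac1g\int_\Omega\chi_E(u)s_\gamma(y)\,y=\rho|\Omega|+\frac1g\int_\Omega f\,\Theta(u)\le C\rho .$$
Inserting these bounds in (4.2), we conclude that
$$\mathcal Q(\dot u)\le\mathcal Q(\zeta)\le C\big(\rho\lambda^{p-1}+\rho^2\lambda^{-1}\big)\le C\gamma^{-2+\frac1p}.\qquad∎$$

**Theorem 6.** *For every $1<p<\infty$,*
$$
\|F(\nabla u_\gamma)-F(\nabla\overline u)\|_{L^2}\le C\gamma^{-1+\frac1{2p}},\qquad\|\mathbf w_\gamma-\mathbf w^*\|_{L^2}\le C\gamma^{-\frac{p-1}{2p}}. \tag{4.3}
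$$
*If $p\ge2$, then also*
$$\|u_\gamma-\overline u\|_{W_0^{1,p}}\le C\gamma^{-\frac{2p-1}{p^2}}. \tag{4.4}$$

*Proof.* We use (4.1) to integrate the derivatives from $\gamma$ to $2\gamma$, and then let $\delta\to0$. Lemma 2 and Fatou's lemma give
$$\|F(\nabla u_\gamma)-F(\nabla u_{2\gamma})\|_{L^2}\le C\gamma^{-1+\frac1{2p}},\qquad\|\mathbf w_\gamma-\mathbf w_{2\gamma}\|_{L^2}\le C\gamma^{-\frac{p-1}{2p}} .$$
Summing over $2^j\gamma$, $j\ge0$, proves (4.3) with $\mathbf w^*$ replaced by $\mathbf w^\infty:=\lim_j\mathbf w_{2^j\gamma}$. Passing to the limit in (2.1) shows that $\mathbf w^\infty$ satisfies (2.2).

To identify this limit, let $\mathbf w$ be any multiplier. The field $\mathbf z:=\nabla u_\gamma-\gamma^{-1}\mathbf w_\gamma$ is a nonnegative multiple of $\mathbf w_\gamma$, and it vanishes unless $|\mathbf w_\gamma|=g$. The monotonicity of the $p$-Laplacian gives
$$0\ge\int_\Omega(\mathbf w_\gamma-\mathbf w,\nabla u_\gamma-\nabla\overline u)=\int_\Omega\Big(\tfrac1\gamma(\mathbf w_\gamma-\mathbf w,\mathbf w_\gamma)+(\mathbf w_\gamma-\mathbf w,\mathbf z)+(\mathbf w-\mathbf w_\gamma,\nabla\overline u)\Big).$$
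The last two terms are nonnegative. Hence $\|\mathbf w_\gamma\|_{L^2}\le\|\mathbf w\|_{L^2}$, and so $\mathbf w^\infty=\mathbf w^*$.

Finally, (4.4) follows from the inequality $|\xi-\xi'|^p\le C|F(\xi)-F(\xi')|^2$, which holds for $p\ge2$. ∎

### 4.2 The Maximum Norm

We now interpolate linearly between the laws for $\gamma$ and $2\gamma$. Before smoothing, their difference is the tent function
$$d_0(t):=\min(2\gamma t,g)-\min(\gamma t,g)=\min\big(\gamma t,(g-\gamma t)_+\big).$$
Let $d$ be a mollification of $(d_0-3\delta)_+$ with radius $\delta/\gamma$. It has compact support in $(0,(g-\delta)/\gamma)$, and
$$0\le d\le g,\qquad|d'|\le\gamma,\qquad|d-d_0|\le4\delta,\qquad d'\ge0\ \text{ on }[0,g/(4\gamma)].$$
For $0\le\theta\le1$, the function $s:=s_\gamma+\theta d$ satisfies $s'\ge m'$ and is a smooth law. Let $u^\theta$ be the corresponding solution of (2.3). By Lemma 2, $u^0\to u_\gamma$ and $u^1\to u_{2\gamma}$ as $\delta\to0$.

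With $A$, $y$ and $n$ computed from $u^\theta$, the derivative $U:=\partial_\theta u^\theta$ solves
$$\operatorname{div}\big(A\nabla U+d(y)n\big)=0\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega. \tag{4.5}$$
On $\operatorname{supp}d$ we have $h(\gamma t)=\gamma t$. On $[g/(4\gamma),g/\gamma]$ we have $m'(t)\ge c\gamma^{2-p}$. Hence, for $t\in\operatorname{supp}d$,
$$\frac{s(t)}t\ge\gamma,\qquad s'(t)\ge\mu\gamma,\qquad\text{where }\ \mu:=\min\big(1,\,1-\theta+c\gamma^{1-p}\big). \tag{4.6}$$

**Proposition 7.** *We have $\|U\|_{L^\infty}\le C(\mu\gamma)^{-1}$.*

*Proof.* We bound $\max U$; the argument for $-U$ is the same. Suppose that $U$ attains a positive maximum at $x_0$. For $0<\ell<U(x_0)$, let $G_\ell$ be the component of $\{U>\ell\}$ that contains $x_0$. For regular values $\ell$, put
$$\alpha(\ell):=\int_{\partial G_\ell}\frac1{|\nabla U|}=-\frac{\mathrm d}{\mathrm d\ell}|G_\ell|,\qquad b(\ell):=\int_{\{U=\ell\}}\frac{|\nabla(d(y))|_A^2}{|\nabla U|}.$$
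The monotonicity of $|G_\ell|$, the coarea formula and (3.3) give
$$\int\alpha\,\mathrm d\ell\le|\Omega|,\qquad\int\frac{\alpha\,\mathrm d\ell}{|G_\ell|^{1/2}}\le2|\Omega|^{\frac12},\qquad\int b\,\mathrm d\ell\le\gamma^2\int_{\{y<g/\gamma\}}|\nabla y|_A^2\le gK\gamma. \tag{4.7}$$

Fix a regular value $\ell$. The boundary of $G_\ell$ consists of an outer curve and finitely many inner curves. Discard the inner curves whose interior lies in $\Omega$, and let $\Gamma_\ell$ be the union of the remaining curves. Each of them has length at least $c_0|G_\ell|^{1/2}$, where $c_0>0$ depends only on the original domain. For the outer curve, this is the isoperimetric inequality. Every other curve encloses one of the finitely many holes of $\Omega$, so its length is bounded below.

The field in (4.5) has zero flux through $\partial G_\ell$ and through each discarded curve, hence also through $\Gamma_\ell$. The outer normal of $G_\ell$ is $-\nabla U/|\nabla U|$, so
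$$\Phi:=\int_{\Gamma_\ell}\frac{|\nabla U|_A^2}{|\nabla U|}=-\int_{\Gamma_\ell}\frac{d(y)\,\partial_nU}{|\nabla U|}.$$
Since $\Phi>0$, the number $M:=\max_{\Gamma_\ell}d(y)$ is positive. By (4.6) and the Cauchy–Schwarz inequality,
$$\Phi\le\frac{M^2\alpha}{\mu\gamma}. \tag{4.8}$$
Let $\Gamma\subset\Gamma_\ell$ be a curve on which the value $M$ is attained. We distinguish two cases.

*The function $d(y)$ vanishes somewhere on $\Gamma$.* Then its variation along $\Gamma$ is at least $M$. We use the inequality $|\det(z,z')|\le|z|_A|z'|_A/\sqrt{\det A}$. By (4.6), $\det A\ge\mu\gamma^2$ wherever $\nabla(d(y))\ne0$. Therefore,
$$M\le\int_\Gamma\frac{|\det(\nabla U,\nabla(d(y)))|}{|\nabla U|}\le\frac{(\Phi\,b)^{1/2}}{\mu^{1/2}\gamma}\le\frac{M(\alpha b)^{1/2}}{\mu\gamma^{3/2}},$$
and the factor $M$ cancels.

*The function $d(y)$ is positive on all of $\Gamma$.* Then $A\ge\mu\gamma I$ on $\Gamma$, so that $\int_\Gamma|\nabla U|\le\Phi/(\mu\gamma)$. By (4.8) and $M\le g$,
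$$c_0|G_\ell|^{\frac12}\le\operatorname{length}(\Gamma)\le\Big(\alpha\int_\Gamma|\nabla U|\Big)^{\frac12}\le\frac{g\alpha}{\mu\gamma}.$$

Thus, for almost every $\ell\in(0,U(x_0))$,
$$\mu\gamma\le\Big(\frac{\alpha b}\gamma\Big)^{\frac12}+\frac{g\alpha}{c_0|G_\ell|^{1/2}} .$$
Integrating in $\ell$ and using (4.7), we get $\mu\gamma\,U(x_0)\le(gK|\Omega|)^{1/2}+2g|\Omega|^{1/2}/c_0$. ∎

**Theorem 8.** *For every $1<p<\infty$,*
$$\|u_\gamma-\overline u\|_{L^\infty}\le C\gamma^{-1}\log\gamma. \tag{4.9}$$

*Proof.* Proposition 7 and the definition of $\mu$ give
$$\|u^1-u^0\|_{L^\infty}\le\int_0^1\|U\|_{L^\infty}\,\mathrm d\theta\le C\gamma^{-1}\log\gamma. \tag{4.10}$$
Letting $\delta\to0$, we obtain the same bound for $u_{2\gamma}-u_\gamma$. Summing over $2^j\gamma$ completes the proof. ∎

### 4.3 The $1<p<2$ Case

For $p<2$, the natural distance gives little weight to large gradients. We control that region by means of the maximum norm estimate.

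**Theorem 9.** *If $1<p<2$, then $u_\gamma-\overline u\in H_0^1(\Omega)$ and*
$$\|\nabla(u_\gamma-\overline u)\|_{L^2}\le C\gamma^{-\frac{p+1}{2p}}(\log\gamma)^{2-p}. \tag{4.11}$$

*Proof.* Let $t\ge2g/\gamma$ and $\eta:=\min(1,(2y/t-1)_+)$. Since $d(y)=0$ where $y\ge t/2$, testing (4.5) with $\eta^2U$ and using (3.3) gives
$$\int_{\{y>t\}}|\nabla U|_A^2\le4\int_\Omega U^2|\nabla\eta|_A^2\le\frac{16K}t\|U\|_{L^\infty}^2 .$$
On $\{t<y\le2t\}$ we have $A\ge ct^{p-2}I$. Given $\lambda\ge2g/\gamma$, we sum over $t=2^j\lambda$ and obtain
$$\int_{\{y>\lambda\}}|\nabla U|^2\le C\lambda^{1-p}\|U\|_{L^\infty}^2. \tag{4.12}$$

Let $T$ be the projection of $\mathbb R^2$ onto the disc $\{|\xi|\le\lambda\}$, and let $R(\xi):=\xi-T(\xi)$. The map $R$ is $1$-Lipschitz and vanishes on that disc. Hence
$$|R(\nabla u^1)-R(\nabla u^0)|\le\int_0^1\chi_{\{y>\lambda\}}|\nabla U|\,\mathrm d\theta .$$
We apply (4.12) and (4.10), let $\delta\to0$, and sum over $2^j\gamma$ with $\lambda$ fixed. This yields
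$$\|R(\nabla u_\gamma)-R(\nabla\overline u)\|_{L^2}\le C\lambda^{\frac{1-p}2}\gamma^{-1}\log\gamma .$$

On the other hand, $T\circ F^{-1}$ is the radial map with profile $r\mapsto\min(r^{2/p},\lambda)$. Its Lipschitz constant is at most $\frac2p\lambda^{1-p/2}$. By (4.3),
$$\|T(\nabla u_\gamma)-T(\nabla\overline u)\|_{L^2}\le C\lambda^{1-\frac p2}\gamma^{-1+\frac1{2p}} .$$
Adding the two bounds with $\lambda=2g\gamma^{-1/p}(\log\gamma)^2$ proves (4.11). ∎

Since $(p+1)/(2p)>1/p$, the order $\gamma^{-1/p}$ in $W_0^{1,p}$ printed in [13] for $p<2$ is true under our hypotheses, and can be improved.

## 5 Optimality of the Rates

In this section $\Omega$ is convex and $f$ is a positive constant, as in pipe flow. Constants may now depend on $f$. Let $\phi\in H_0^1(\Omega)$ solve $-\Delta\phi=f$. By convexity, $\phi\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$. Define
$$g_c:=\sup_{0\ne v\in C_c^\infty(\Omega)}\frac{\int_\Omega fv}{\int_\Omega|\nabla v|},\qquad g_N:=\|\nabla\phi\|_{L^\infty}.$$
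The first number is the critical yield stress: $\overline u=0$ exactly when $g\ge g_c$. The second is the largest stress of the Newtonian flow. For the unit square, the classical values are $g_c=f/(2+\sqrt\pi)\approx0.265f$ and $g_N\approx0.338f$.

**Lemma 10.** *If $\Omega$ is not a disc, then $g_c<g_N$.*

*Proof.* The identity $\int_\Omega fv=\int_\Omega(\nabla\phi,\nabla v)$ gives $g_c\le g_N$. Suppose that equality holds. Choose $v_j\in C_c^\infty(\Omega)$ with $\int_\Omega|\nabla v_j|=1$ and $\int_\Omega fv_j\to g_N$. Then $\int_\Omega(g_N-|\nabla\phi|)|\nabla v_j|\to0$.

Since $\Delta|\nabla\phi|^2=2|D^2\phi|^2>0$, we have $|\nabla\phi|<g_N$ in $\Omega$. Thus $\nabla v_j\to0$ in $L^1_{\rm loc}(\Omega)$, and a subsequence of $v_j$ converges in $L^1(\Omega)$ to a constant $a$ with $af|\Omega|=g_N$. The lower semicontinuity of the total variation in $\mathbb R^2$ gives $a\operatorname{length}(\partial\Omega)\le1$. Therefore,
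$$g_N\operatorname{length}(\partial\Omega)\le f|\Omega|=-\int_{\partial\Omega}\partial_\nu\phi ,$$
which forces $\partial_\nu\phi=-g_N$ a.e. on $\partial\Omega$.

Serrin's theorem, in the form proved by Figalli and Zhang [8, Th. 1.3], states that a bounded Lipschitz domain whose torsion function has a.e. constant normal derivative is a ball. This contradicts the hypothesis. ∎

The next result says that a shear rate above $g/\gamma$ has a definite viscous cost.

**Proposition 11.** *Let $X_\gamma:=\int_\Omega|\nabla u_\gamma|^p$. Then*
$$\int_\Omega\Big(|\nabla u_\gamma|-\frac g\gamma\Big)_+\le C\Big(X_\gamma+X_\gamma^{\frac p{2p-1}}\Big). \tag{5.1}$$

*Proof.* Let $u$ solve (2.3) in $\Omega_\delta$ with $s=s_\gamma$. Here we take $f_\delta=f$, which does not affect Lemma 2. Then $u>0$ inside the domain, and Hopf's lemma gives $y>0$ and $n=-\nu$ on the boundary.

At each boundary point, we compare $u$ with the one-dimensional solution in a tangent strip of width $\operatorname{diam}\Omega$ that contains the domain. This gives
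$$s(y)\le f\operatorname{diam}\Omega \tag{5.2}$$
on $\partial\Omega$. Put
$$r:=\frac{g+\delta}\gamma,\qquad B:=\int_{\partial\Omega}y^p,\qquad X:=\int_\Omega(\delta^2+y^2)^{\frac p2}.$$

First, we prove that
$$\int_{\{y>r\}}y\le CB. \tag{5.3}$$
Let $\sigma:=\mathbf S(\nabla u)$ and $H(t):=\int_0^tzs'(z)\,\mathrm dz$, and define
$$Y:=(D\sigma)\sigma+\tfrac f2\sigma,\qquad P:=H(y)+\tfrac f2u .$$
The matrix $D\sigma=AD^2u$ has real eigenvalues whose sum is the constant $-f$. Hence
$$\operatorname{div}Y=\operatorname{tr}\big((D\sigma)^2\big)-\tfrac12f^2\ge0 .$$
The field $Y$ vanishes where $y=0$. Where $y>0$, set $q:=s'(y)\partial_ny+f/2$. Then (3.1) gives
$$Y=s(y)\Big(q\,n+\frac{s(y)}y\,\partial_\tau y\ \tau\Big),\qquad\nabla P=y\big(q\,n+s'(y)\,\partial_\tau y\ \tau\big).$$
In particular, $(Y,\nabla P)\ge s(y)\,y\,q^2$. On $\partial\Omega$, (3.1), (5.2) and $\kappa\ge0$ give
$$(Y,\nu)=s(y)\big(\tfrac f2-\kappa s(y)\big)\le C .$$

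We multiply $\operatorname{div}Y\ge0$ by $(P-H(r))_+$ and integrate by parts. This test function is positive on $\{y>r\}$, where $s(y)\ge g$. On $\partial\Omega$ it is at most $Cy^p$, because $s'(t)=m'(t)\le Ct^{p-2}$ for $t\ge r$. It follows that
$$\int_{\{y>r\}}y\,q^2\le CB .$$
Moreover, (3.2) with $\eta(y)=y^p$ gives
$$\int_{\{y>r\}}y\,\big(s'(y)\partial_ny\big)^2\le C\int_\Omega y^{p-1}|\nabla y|_A^2\le CB .$$
Since $f/2=q-s'(y)\partial_ny$, the last two bounds prove (5.3).

Next, we estimate $B$. Inequality (3.2) with $\eta(y)=y$ gives
$$\int_\Omega|\nabla y|_A^2\le f\int_{\partial\Omega}y\le CB^{1/p}.$$
We apply the trace inequality in $W^{1,1}$ to $y^p$, and use $A\ge c(\delta^2+y^2)^{(p-2)/2}I$. This yields
$$B\le C\int_\Omega\big(y^p+y^{p-1}|\nabla y|\big)\le CX+CX^{\frac12}B^{\frac1{2p}} .$$
By Young's inequality, $B\le C(X+X^{p/(2p-1)})$. Inserting this in (5.3) and letting $\delta\to0$ proves (5.1). ∎

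**Theorem 12.** *Let $\Omega$ be convex and not a disc, let $f>0$ be constant, and let $g_c\le g<g_N$. Then there is $c>0$ such that, for all large $\gamma$,*
$$\|F(\nabla u_\gamma)-F(\nabla\overline u)\|_{L^2}\ge c\gamma^{-1+\frac1{2p}},\qquad\|u_\gamma-\overline u\|_{W_0^{1,p}}\ge c\gamma^{-\frac{2p-1}{p^2}},\qquad\|u_\gamma-\overline u\|_{L^\infty}\ge c\gamma^{-1}.$$
*If, in addition, $p<2$ and $g>g_c$, then $\|\nabla(u_\gamma-\overline u)\|_{L^2}\ge c\gamma^{-(p+1)/(2p)}$.*

*Proof.* Here $\overline u=0$, so the first two claims both amount to
$$X_\gamma\ge c\gamma^{-2+\frac1p}. \tag{5.4}$$
Suppose that $\gamma^{2-1/p}X_\gamma\to0$ along a sequence. Then (5.1) gives
$$\|\gamma\nabla u_\gamma-\mathbf w_\gamma\|_{L^1}=\int_\Omega(\gamma|\nabla u_\gamma|-g)_+\to0 .$$
By Theorem 6, $\gamma u_\gamma$ converges in $W_0^{1,1}(\Omega)$ to a function $v$ with $\nabla v=\mathbf w^*$. Thus $|\nabla v|\le g$ and $v\in H_0^1(\Omega)$, and (2.2) reads $-\Delta v=f$. Hence $v=\phi$ and $g_N\le g$. This contradiction proves (5.4).

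Next, testing (2.1) with $\gamma u_\gamma$ gives $\gamma\int_\Omega fu_\gamma\ge\|\mathbf w_\gamma\|_{L^2}^2$. The right-hand side tends to $\|\mathbf w^*\|_{L^2}^2>0$, which proves the third claim.

Finally, let $p<2$ and $g>g_c$. From $J_\gamma(u_\gamma)\le0$ we obtain
$$(g-g_c)\|\nabla u_\gamma\|_{L^1}\le\frac{g^2|\Omega|}{2\gamma}.$$
The last claim follows from this bound, (5.4) and Hölder's inequality $X_\gamma\le\|\nabla u_\gamma\|_{L^1}^{2-p}\|\nabla u_\gamma\|_{L^2}^{2(p-1)}$. ∎

**Remark 13.** In Theorem 12 the exact fluid is at rest. However, $u_\gamma$ and $\overline u$ depend continuously on $g$, and the theorem includes $g=g_c$. Hence the first estimate in (4.3) cannot hold with a better exponent and a constant independent of $g\in(g_c/2,g_c)$, a range in which the fluid flows.

**Remark 14.** The velocity estimates of Theorems 6 and 8 fail if $\psi_\gamma(z)$ is replaced by the Bercovier–Engelman function $g(|z|^2+\gamma^{-2})^{1/2}$.

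Let $\Omega$ be the unit disc. Take a smooth function $q$ with $0\le q\le g$, $q=0$ near $0$ and $q=g$ on $[\frac12,1]$, and set $f:=\operatorname{div}(q(|x|)x/|x|)$. Then $\overline u=0$. The regularized solution is radial, and for $|x|>\frac12$ its slope $y$ satisfies
$$y^{p-1}=g\Big(1-\frac y{(y^2+\gamma^{-2})^{1/2}}\Big).$$
As $\gamma\to\infty$, this equation forces $y\to0$ and $\gamma y\to\infty$, and then $\gamma^2y^{p+1}\to g/2$. The error is therefore at least $c\gamma^{-p/(p+1)}$ in the natural distance and $c\gamma^{-2/(p+1)}$ in the maximum norm. For every $p>1$, these orders are worse than (4.3) and (4.9).

## 6 Conclusions

For planar problems with loads of bounded variation, the locality of the Huber function raises the order of convergence in the natural distance from $\frac12$ to $1-\frac1{2p}$. This exponent is optimal for every $p>1$, and so is the exponent $(2p-1)/p^2$ in $W_0^{1,p}$ for $p\ge2$. The estimates in $L^\infty$, and in $H_0^1$ for $p<2$, are optimal up to logarithms. The regularization also selects a definite stress in the rigid zones, at an algebraic rate.

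We have not determined whether the logarithms can be removed, or whether the rate for the multipliers is optimal. For $p<2$, our results place the optimal exponent in $W_0^{1,p}$ between $(p+1)/(2p)$ and $(2p-1)/p^2$. Lemma 4 and Proposition 7 rely on level curves, so higher dimensions and vector-valued flows would need other arguments.
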